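\documentclass[onecolumn,notitlepage,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lb}{\lambda_{\mathrm{b}}}
\newcommand{\li}{\lambda_{\mathrm{iso}}}
\newcommand{\Hc}{H_{\mathrm{c}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\textbf{A short proof of the algorithmic detectability condition\\ for the stochastic block model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kawamoto's algorithmic detectability threshold is the stability boundary of belief propagation (BP) when the parameters of a labeled stochastic block model have been learned incorrectly. It is determined by the spectral band and the isolated eigenvalues of a weighted nonbacktracking matrix. The known rigorous treatment of this matrix uses the high-trace method. In this study, we replace that method by second moments of self-avoiding paths and the Schwarz lemma. One estimate confines the band, locates the isolated eigenvalues, and shows that their eigenvectors are correlated with the planted modules. The estimate is uniform in the weights, so these may be learned from the graph. We also prove that the band reaches its predicted radius.
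\end{abstract}
\maketitle

\section{Introduction}
The stochastic block model (SBM) is a random graph whose edge probabilities depend on hidden modules. When its parameters are known, the point at which belief propagation (BP) begins to find the modules is read off from the stability of the uninformative, or factorized, fixed point \cite{Decelle,Heimlicher}. The expectation--maximization (EM) algorithm, however, runs BP with estimated parameters. Kawamoto \cite{Kawamoto} treated this situation for graphs with several edge labels and a general modular structure $W$. His main result is that stability is governed by a band radius $\lb$ and an isolated eigenvalue $\li$, given in Eq.~(\ref{values}) below, and that the algorithmic detectability threshold is
\begin{align}
|\lambda_2(W)|\,\lb=1,\qquad |\lambda_2(W)|\,|\li|=1. \label{ADT}
\end{align}

The derivation in Ref.~\cite{Kawamoto} relies on the tree approximation and the cavity method. The closest rigorous result is that of Stephan and Massouli\'e \cite{SM}, who extended the theorem of Bordenave, Lelarge, and Massouli\'e \cite{BLM} on the nonbacktracking matrix \cite{Krzakala} to weighted graphs. It gives the isolated eigenvalues and the upper bound on the band. Its proof has five stages: a coupling of neighborhoods with trees, the construction of approximate eigenvectors on the trees, concentration of graph functionals, a high-trace estimate, and non-Hermitian perturbation theory. Simpler methods are known for other models, namely the polynomial method for regular graphs \cite{CGTV,Bowen} and the characteristic polynomial method for matrices with independent entries \cite{BCG,Coste}. The matching lower bound on the band was recently proved for unweighted graphs by McKenzie \cite{McKenzie}.

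Our proof of the upper bound and of the isolated eigenvalues uses none of the five stages. We sum centered weights over all self-avoiding paths. The terms are orthogonal, and a second moment shows that the sum inverts the centered Bethe Hessian up to an error $O(\log N)$. After the first $\sqrt{\log N}$ Taylor coefficients of the sum are corrected, the Schwarz lemma reduces this error to $o(1)$. What remains is a determinant whose size is the number of modules.

Several ingredients are borrowed. Self-avoiding paths were used for the SBM in Refs.~\cite{Massoulie,MNS,HS}. For the Sherrington--Kirkpatrick model, an approximate inverse with bounded Frobenius error appears in Ref.~\cite{EG}, and a resolvent is approximated by self-avoiding paths in Ref.~\cite{BSXY}. Excluding eigenvalues through second moments of a holomorphic function is the idea of Refs.~\cite{BCG,Coste}. The weighted Ihara--Bass formula is from Ref.~\cite{WF}, and the reduction of outliers to a small determinant is standard \cite{Tao}. Our lower bound follows the log-determinant strategy of Ref.~\cite{McKenzie}.

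Reference~\cite{Kawamoto} contains no formal theorem, so we specify what is proved. We prove its stability criterion in both directions, for the Jacobian of BP on the finite graph and for every model in its class. That the nonlinear EM iteration succeeds or fails according to this criterion is a premise of Ref.~\cite{Kawamoto}, supported there by simulations. We do not prove that premise.

Sections~\ref{Sec:SBM}--\ref{Sec:Mstep} set up the model and the two steps of the algorithm. Section~\ref{Sec:Threshold} contains the theorems and the main proof. Section~\ref{Sec:Phase} recovers the phase boundaries, and Sec.~\ref{Sec:Summary} concludes. The lower bound on the band is proved in the Appendix.

\section{Labeled SBM}\label{Sec:SBM}
We use the class of models for which Ref.~\cite{Kawamoto} derives the threshold. Let $W$ be a symmetric $q\times q$ zero--one matrix whose rows all sum to $q\Omega$, where $0<\Omega<1$. Put $W_0=W-\Omega\one\one^\top$. Let $\lambda_2(W)$ be an eigenvalue of $W_0$ of largest modulus, and put $\kappa=|\lambda_2(W)|$. Each label $\alpha\in\{1,\dots,p\}$ has a nonnegative affinity matrix
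\begin{align}
c^\alpha=c_\alpha\one\one^\top+\Delta c_\alpha W_0,\qquad c_\alpha>0 .
\end{align}
The $N$ vertices receive independent uniform modules $\sigma_i\in\{1,\dots,q\}$. Each pair $\{i,j\}$ then independently becomes an edge with label $A_{ij}=\alpha$ with probability $c^\alpha_{\sigma_i\sigma_j}/N$, and is otherwise a nonedge. We write $c=\sum_\alpha c_\alpha$, $P_\alpha=c_\alpha/c$, and $x_\alpha=\Omega+\Omega(1-\Omega)\Delta c_\alpha/c_\alpha$.

All parameters are fixed as $N\to\infty$, and ``whp'' means with probability tending to one. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $K$ for constants independent of $N$. The modules are recorded in the $N\times q$ matrix $U_{i\sigma}=\sqrt{q/N}\,\delta_{\sigma_i\sigma}$, which satisfies $U^\top U=I+o_P(1)$.

\section{Statistical inference of the SBM}\label{Sec:BP}
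The algorithm knows $W$ and $c_\alpha$ and holds estimates $\Delta\hat c_\alpha$, which define $\hat c^\alpha$ and $\hat x_\alpha$. We take $0<\hat x_\alpha<1$, i.e., $\hat c^\alpha$ has positive entries. Define
\begin{gather}
w_\alpha=\frac{\Delta\hat c_\alpha}{qc_\alpha},\qquad
\lambda_+=\sum_\alpha c_\alpha w_\alpha,\qquad
\Delta J=\frac1q\sum_\alpha\Delta c_\alpha w_\alpha,\notag\\
\lb=\Big(\sum_\alpha c_\alpha w_\alpha^2\Big)^{1/2}
=\frac1{q\sqrt c}\Big(\sum_\alpha\frac{\Delta\hat c_\alpha^2}{P_\alpha}\Big)^{1/2},\qquad
\li=\lambda_2(W)\Delta J=\lambda_2(W)\sum_\alpha\frac{\Delta c_\alpha\Delta\hat c_\alpha}{q^2c_\alpha}. \label{values}
\end{gather}
The positive stochastic matrix $\hat c^\alpha/(qc_\alpha)$ acts as $w_\alpha W_0$ on $\one^\perp$. The Perron--Frobenius theorem therefore gives
\begin{align}
\kappa w_*<1,\qquad w_*\equiv\max_\alpha|w_\alpha|. \label{PF}
\end{align}

A parallel sweep of BP updates the messages by
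\begin{align}
\psi^{i\to j}_\sigma\propto
\exp\Big[-\frac1N\sum_{\ell,\alpha}(\hat c^\alpha\psi^\ell)_\sigma\Big]
\prod_{k\in\partial i\setminus j}(\hat c^{A_{ik}}\psi^{k\to i})_\sigma , \label{BP}
\end{align}
and updates the marginals $\psi^i$ by the same formula with the product over all neighbors $k$. The factorized state is the fixed point at which all these distributions are uniform.

To linearize, set $a_{ik}=w_{A_{ik}}$ on edges and $a_{ik}=0$ otherwise. For each oriented edge $e=(i,k)$, with reversal $\bar e=(k,i)$, put
\begin{align}
T_{ek}=1,\qquad M_{ie}=a_{ik},\qquad C_{e\bar e}=a_{ik},
\end{align}
all other entries being zero. Then $B=TM-C$ is the weighted nonbacktracking matrix: $B_{(j,i),(i,k)}=a_{ik}$ for $k\ne j$. Up to reversing all edges, it is the matrix $B'$ of Ref.~\cite{Kawamoto}. If $\psi=(\one+\epsilon)/q$ with $\epsilon\perp\one$, then $\hat c^\alpha\psi=c_\alpha(\one+w_\alpha W_0\epsilon)$. Storing $\psi^{k\to i}$ on the edge $(i,k)$, we find that the Jacobian of the sweep at the factorized state is $\cB_1\otimes W_0|_{\one^\perp}$, where
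\begin{align}
\cB_h=\begin{pmatrix}B&-h\lambda_+T\Pi\\ M&-h\lambda_+\Pi\end{pmatrix}
=\begin{pmatrix}T\\ I\end{pmatrix}\begin{pmatrix}M&-h\lambda_+\Pi\end{pmatrix}
-\begin{pmatrix}C&0\\0&0\end{pmatrix} \label{Jacobian}
\end{align}
and $\Pi$ is the $N\times N$ matrix with all entries $1/N$. The switch $h\in\{0,1\}$ records whether the exponential factor in Eq.~(\ref{BP}) is kept. Reference~\cite{Kawamoto} omits it when linearizing, and $\cB_0$ has the same nonzero eigenvalues as $B$. We treat both cases together.

\section{Transient dynamics of the M-step}\label{Sec:Mstep}
This section explains the first condition in Eq.~(\ref{ADT}); the theorems do not depend on it. Let $X=(\psi^{i\to j})^\top W\psi^{j\to i}\in(0,1)$, and let $\langle\cdot\rangle_\alpha$ denote the average over $\alpha$-edges. The M-step of Ref.~\cite{Kawamoto} can be rearranged as
\begin{align}
\hat x_\alpha\mapsto\langle\mu(\hat x_\alpha,X)\rangle_\alpha,\qquad
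\mu(x,X)=\frac{(1-\Omega)xX}{(1-\Omega)xX+\Omega(1-x)(1-X)} .
\end{align}
The transient regime is defined there by the assumption that $X$ is nonconstant with mean $\Omega$. The function $\mu$ increases in $x$, and $\mu(\Omega,X)=X$, $\mu(x,\Omega)=x$. It is strictly concave in $X$ for $x>\Omega$ and strictly convex for $x<\Omega$. By Jensen's inequality, an estimate $\hat x_\alpha\ne\Omega$ thus moves strictly toward $\Omega$ without crossing it, and $\lb$ decreases.

For $\Omega=1/2$ we also have $\mu(1-x,1-X)=1-\mu(x,X)$. If the law of $X$ is symmetric about $1/2$ and common to all labels, equal values of $|\hat x_\alpha-1/2|$ therefore remain equal. The algorithmic threshold is defined by testing stability at the estimate where the shrinking band reaches $\kappa\lb=1$.

\section{Detectability threshold}\label{Sec:Threshold}

\subsection{Instability of the factorized state}
The weights $w^N$ used by BP may depend on the graph in any way. We assume only that they converge in probability to a deterministic $w\ne0$. In the theorems, $\lb$, $\li$, $w_*$, and
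\begin{align}
J_h=\Delta J\,W_0+(1-h)\lambda_+\one\one^\top/q
\end{align}
are evaluated at $w$. Note that $J_0=q^{-1}\sum_\alpha w_\alpha c^\alpha$ and that $J_1$ has spectral radius $|\li|$. Eigenvalues are counted with algebraic multiplicity.

\begin{theorem}\label{Thm:spectrum}
Let $h\in\{0,1\}$, and let $s>\max(\lb,w_*)$ differ from the moduli of the eigenvalues of $J_h$.
\begin{enumerate}
\item[(a)] Whp $\cB_h$ and $J_h$ have equally many eigenvalues of modulus at least $s$, and those of $\cB_h$ converge in probability to those of $J_h$.
\item[(b)] Let $(v,y)$ be the edge and vertex parts of any eigenvector of $\cB_h$ whose eigenvalue satisfies $|\lambda|\ge s$. Then
\[
0<\|y\|\le O_P(1)\|U^\top y\|,\qquad \|(J_h-\lambda)U^\top y\|\le o_P(1)\|U^\top y\| .
\]
\item[(c)] If $w_*<\lb$, then for each $\varepsilon>0$ there is $\delta>0$ such that whp at least $\delta N$ eigenvalues of $\cB_h$ have modulus within $\varepsilon$ of $\lb$.
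\end{enumerate}
\end{theorem}

Part (b) says that the module averages of $y$ carry a nonvanishing share of its norm and solve the averaged eigenvalue equation of Ref.~\cite{Kawamoto}. The quantity $w_*$ cannot be dropped from the theorem: for one label and $c<1$, whp every nonzero eigenvalue of $B$ comes from a cycle and has modulus $w_*>\lb$. By Eq.~(\ref{PF}), however, $w_*$ never affects stability.

\begin{theorem}\label{Thm:threshold}
Suppose that the limiting estimates satisfy $0<\hat x_\alpha<1$. Let $\varrho_N$ be the spectral radius of the Jacobian of BP at the factorized state, and put $\Lambda=\kappa\max(\lb,|\li|)$. If $\Lambda<1$, then whp $\varrho_N$ is at most a constant smaller than one. If $\Lambda\ge1$, then $\varrho_N\to\Lambda$ in probability.

In particular, when $\kappa\lb=1$ we have $\varrho_N\to\max(1,\kappa|\li|)$. An instability then persists in the limit if and only if $\kappa|\li|>1$, and in that case the leading modes are correlated with the planted modules in the sense of (b). The boundary is Eq.~(\ref{ADT}).
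\end{theorem}

\begin{proof}
The number $\varrho_N$ is $\kappa$ times the spectral radius of $\cB_1$. Part (a) gives $\varrho_N\le\max(\Lambda,\kappa w_*)+o_P(1)$, and $\kappa w_*<1$. If $\Lambda\ge1$, then $\max(\lb,|\li|)>w_*$. The matching lower bound then follows from (a) when $|\li|>\lb$, and from (c) otherwise. In the former case, (b) shows that $U^\top y$ is asymptotically an eigenvector of $W_0$ with nonzero eigenvalue, and so distinguishes the modules.
\end{proof}

We now prove (a) and (b). Part (c) is proved in the Appendix.

\subsection{Spectral band}
The quantities $a,M,C,B,\lambda_+,J_h,\cB_h$ are linear in the weights. In this subsection we evaluate them at a complex weight vector $u\in\mathbb C^p$ in the open unit ball of the norm
\begin{align}
\theta(u)=\max\Big\{\Big(\sum_\alpha c_\alpha|u_\alpha|^2\Big)^{1/2},\ \max_\alpha|u_\alpha|\Big\}.
\end{align}
Define the Bethe Hessian $H$ and its centered version $\Hc$ by
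\begin{align}
H=I-M(I+C)^{-1}T
=I+\sum_{\text{edges }\{i,k\}}\frac1{1-a_{ik}^2}\begin{pmatrix}a_{ik}^2&-a_{ik}\\-a_{ik}&a_{ik}^2\end{pmatrix},
\qquad \Hc=H+Q,\qquad Q=UJ_0U^\top , \label{Hessian}
\end{align}
where each block acts on the coordinates $i,k$. Both matrices are symmetric. The following estimate is the core of the proof.

\begin{proposition}\label{Prop}
Fix $0<r<1$. Whp $\Hc$ is invertible throughout the ball $\theta(u)\le r$. Uniformly on this ball, $\|U^\top\Hc^{-1}\|=O_P(1)$ and $U^\top\Hc^{-1}U=I+o_P(1)$.
\end{proposition}

We make three preparations. First, we condition on the modules, whose sizes we may assume to be $N/q+O(N^{2/3})$. Then $\E a_{ij}=Q_{ij}$ for $i\ne j$. Because $r^2<r$, for large $N$ and $\theta(u)\le r$ we have
\begin{align}
|Q_{ij}|\le K/N,\qquad |a_{ij}|^2\le r,\qquad \sum_j\E|a_{ij}|^2\le r. \label{moments}
\end{align}

Second, pointwise second moments give uniform bounds. If $F$ is a matrix polynomial in $u$, then $\|F(u)\|_F^2$ is at most its average over a small Euclidean ball centered at $u$. A bound on $\E\|F(u)\|_F^2$ that holds for every $r<1$ therefore holds, up to a constant, for $\E\sup_{\theta(u)\le r}\|F(u)\|_F^2$.

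Third, put $m=\lfloor\sqrt{\log N}\rfloor$, so that $(K\log N)^m=N^{o(1)}$. Let $\cG$ be the event that
\begin{enumerate}
\item[(i)] all degrees are at most $\log N$;
\item[(ii)] every connected subgraph with at most $3m$ edges has at most one cycle;
\item[(iii)] there are at most $(\log N)^m$ cycles of length at most $m$.
\end{enumerate}
By first moments, these fail with probabilities at most $N(K/\log N)^{\log N}$, $\sum_{n\le3m}N^n(Kn^2/N)^{n+1}$, and $(K/\log N)^m$. Hence $\cG$ holds whp. On $\cG$ we have $\|M\|,\|T\|\le\sqrt{\log N}$. Since $\|(I+C)^{-1}\|\le1/(1-r)$, we also have $\|\Hc\|\le K\log N$.

We now define the approximate inverse. A \emph{path} $\gamma=(\gamma_0,\dots,\gamma_k)$ is any sequence of distinct vertices, adjacent or not, and its length is $|\gamma|=k\ge0$. Put
\begin{align}
b_\gamma=\prod_{l=1}^{|\gamma|}\big(a_{\gamma_{l-1}\gamma_l}-Q_{\gamma_{l-1}\gamma_l}\big),\qquad
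S_{ij}=\sum_{\gamma\text{ from }i\text{ to }j}b_\gamma .
\end{align}

\begin{lemma}\label{Lem:S}
Uniformly for $\theta(u)\le r$, we have $\|\Hc S-I\|=O_P(\log N)$, $\|U^\top S\|=O_P(1)$, and $U^\top SU=I+o_P(1)$.
\end{lemma}

\begin{proof}
The factors attached to different pairs of vertices are independent and centered. A path of positive length is determined up to reversal by its set of pairs. Thus the $b_\gamma$ of positive length are orthogonal except for reversals, and all the $b_\gamma$ with a given last vertex are orthogonal. By Eq.~(\ref{moments}),
\begin{align}
\sum_\gamma(|\gamma|+1)\,\E|b_\gamma|^2\le N\sum_{k\ge0}(k+1)r^k\le KN. \label{pathsum}
\end{align}
It follows that $\E\|U^\top S\|_F^2\le K$ and $\E\|U^\top(S-I)U\|_F^2\le K/N$. This proves the last two claims.

Let $S^{(i)}$ be the sum restricted to paths that avoid $i$. For an oriented edge $e=(i,k)$, put $\Phi_{ej}=S^{(i)}_{kj}$. A path from $k$ avoids $i$, reaches $i$ at its first step, or reaches $i$ later. Hence
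\begin{align}
TS=(I+C)\Phi+R,\qquad
R_{(i,k),j}=-Q_{ik}S^{(k)}_{ij}+\sum_{\substack{\gamma\text{ from }k\text{ to }j\\ i\in\{\gamma_2,\gamma_3,\dots\}}}b_\gamma . \label{id1}
\end{align}
Splitting off the first step gives $S_{ij}=\delta_{ij}+\sum_k(a_{ik}-Q_{ik})S^{(i)}_{kj}$, that is,
\begin{align}
(I+Q)S=I+M\Phi+R',\qquad
R'_{ij}=\sum_{\substack{\gamma\text{ ending at }j\\ i\in\gamma}}Q_{i\gamma_0}b_\gamma . \label{id2}
\end{align}
When we insert these identities into $\Hc S=(I+Q)S-M(I+C)^{-1}TS$, the terms $M\Phi$ cancel:
\begin{align}
\Hc S-I=R'-M(I+C)^{-1}R. \label{id3}
\end{align}
The expression for $R_{(i,k),j}$ does not involve $a_{ik}$. It is therefore independent of the event that $\{i,k\}$ is an edge, which has probability at most $K/N$. Orthogonality and Eq.~(\ref{pathsum}) give
\[
\E\|R\|_F^2\le\frac KN\sum_\gamma\Big(\frac1N+|\gamma|\Big)\E|b_\gamma|^2\le K,\qquad
\E\|R'\|_F^2\le\frac K{N^2}\sum_\gamma(|\gamma|+1)\,\E|b_\gamma|^2\le\frac KN .
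\]
The first claim now follows from Eq.~(\ref{id3}).
\end{proof}

Next we correct the low-order terms of $S$. Since $\Hc=I$ at $u=0$, the matrix $\Hc^{-1}-S$ has a Taylor series there. Let $D$ be the sum of its terms of total degree less than $m$.

\begin{lemma}\label{Lem:D}
Uniformly for $\theta(u)\le r$, we have $\|D\|=O_P(1)$ and $\|U^\top D\|=o_P(1)$.
\end{lemma}

\begin{proof}
By the Woodbury identity, $H^{-1}=I+M(I-B)^{-1}T$, which is the generating function of nonbacktracking walks. Thus $\Hc^{-1}=\sum_{n\ge0}H^{-1}(-QH^{-1})^n$ is a sum over \emph{walks} with two kinds of steps. An edge step follows an edge of the graph, has weight $a_{ik}$, and may not reverse an edge step made immediately before. A \emph{jump} joins any two vertices, possibly equal, and has weight $-Q_{ik}$. The walks that repeat no vertex sum to $S$. Hence $D$ is the sum over walks of length less than $m$ that repeat a vertex.

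Work on $\cG$, and consider only walks of length less than $m$. The \emph{mass} of a set of walks is the sum of the moduli of their weights. By (i), the walks that start, or end, at a given vertex have mass at most $m(\log N+K)^m=N^{o(1)}$. Cutting at the first jump, we see that
\begin{align}
\text{the walks from $i$ to $j$ that contain a jump have mass at most } N^{-1+o(1)}. \label{jump}
\end{align}
If a walk repeats a vertex, a shortest closed piece of it either contains a jump or goes once around a cycle of the graph. By (\ref{jump}) and (iii), all such pieces together have mass at most $N^{o(1)}$. Attaching the beginning and the end of the walk costs a further factor $N^{o(1)}$. So all the walks in $D$ together have mass at most $N^{o(1)}$, and $\|U^\top D\|\le N^{-1/2+o(1)}$. Multiplying this total mass by the entrywise bound (\ref{jump}), we see that the walks with a jump contribute a matrix of squared Frobenius norm at most $N^{-1+o(1)}$.

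Let $D_k$ be the contribution of the walks of length $k$ without jumps. In a connected graph with at most one cycle, a nonbacktracking walk that uses no cycle edge is the unique shortest route between its ends. Any other goes straight to the cycle, travels along it in one of two directions, and goes straight to its endpoint. So at most two such walks have given ends and length. By (ii), the same holds in our graph, because any three would lie in such a subgraph. Consequently $\|D_k\|_F^2$ is at most twice the sum of the squared moduli of the weights of its walks.

Up to renaming vertices, each of these walks is determined by four integers: the length of the cycle, the lengths of the pieces before and after the cycle, and the number of edges these two pieces share. Consider one such shape, with $n\le k$ vertices and hence $n$ edges. We sum the expected squared modulus over all choices of vertices, using Eq.~(\ref{moments}). The repeated steps give at most $r^{k-n}$, one cycle edge gives at most $Kr/N$, and the remaining tree gives at most $Nr^{n-1}$. Therefore
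\[
\E\big[1_{\cG}\|D_k\|_F^2\big]\le K(k+1)^4r^k .
\]
The square roots of these bounds are summable, so $\E[1_{\cG}\|\sum_{k<m}D_k\|_F^2]\le K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop}]
Fix $r<r'<1$ and put $F=\Hc(S+D)-I$. This function is holomorphic for $\theta(u)<1$. By the two lemmas, $\|F\|=O_P(\log N)$ uniformly for $\theta(u)\le r'$. By the definition of $D$, the Taylor series of $F$ has no terms of degree less than $m$. The maximum principle for $\zeta\mapsto\zeta^{-m}F(\zeta u)$ on $|\zeta|\le r'/r$, i.e., the Schwarz lemma, gives
\begin{align}
\sup_{\theta(u)\le r}\|F(u)\|\le(r/r')^m\,O_P(\log N)=o_P(1).
\end{align}
Hence whp $\Hc$ is invertible on this ball, with $\Hc^{-1}=(S+D)(I+F)^{-1}$. The lemmas now give $U^\top\Hc^{-1}=U^\top S+o_P(1)$, and both estimates follow.
\end{proof}

\subsection{Isolated eigenvalues}
\begin{proof}[Proof of Theorem~\ref{Thm:spectrum}(a) and (b)]
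Applying $\det(I-XY)=\det(I-YX)$ to Eq.~(\ref{Jacobian}) gives the Ihara--Bass formula
\begin{align}
\det(I-\cB_h)=\det(I+C)\det(H+h\lambda_+\Pi),\qquad
\det(I+C)=\prod_{\text{edges }\{i,k\}}(1-a_{ik}^2). \label{IB}
\end{align}
Moreover, $H+h\lambda_+\Pi=\Hc-UJ_hU^\top$. Take $u=zw^N$ with $|z|\le1/s$. Whp all these $u$ lie in a fixed ball $\theta(u)\le r<1$, and Proposition~\ref{Prop} yields
\begin{align}
\det\big(I-z\cB_h(w^N)\big)=\det(I+C)\,\det\Hc\,\det\big(I-zJ_h(w^N)\,U^\top\Hc^{-1}U\big).
\end{align}
The first two factors have no zeros in $|z|\le1/s$. The third converges uniformly, in probability, to $\det(I-zJ_h(w))$. Rouch\'e's theorem proves (a).

For (b), take $z=1/\lambda$. With all matrices evaluated at $u=zw^N$, the eigenvector equation reads $y=Mv-h\lambda_+\Pi y$ and $(I+C)v=Ty$. Thus $y\ne0$ and $(H+h\lambda_+\Pi)y=0$, or equivalently
\[
\lambda y=\Hc^{-1}U\,J_h(w^N)\,U^\top y .
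\]
By symmetry, $\|\Hc^{-1}U\|=\|U^\top\Hc^{-1}\|=O_P(1)$, which gives the first estimate. Multiplying by $U^\top$ gives the second.
\end{proof}

\section{Detectability phase-diagrams}\label{Sec:Phase}
Let $\lb^*$ be the value of $\lb$ under the Nishimori condition $\Delta\hat c_\alpha=\Delta c_\alpha$. Under that condition $\kappa|\li|=(\kappa\lb^*)^2$, so both equations in (\ref{ADT}) reduce to the ellipsoid $\kappa\lb^*=1$. For any estimate with $\kappa\lb=1$, the Cauchy--Schwarz inequality gives $\kappa|\li|\le\kappa\lb^*$, with equality exactly when $(\Delta c_\alpha)$ is proportional to $(\Delta\hat c_\alpha)$. The algorithmic boundary for that estimate is therefore a pair of hyperplanes tangent to the ellipsoid.

Suppose that $\Omega=1/2$, that $|\hat x_\alpha-1/2|$ is the same for all labels, and that each $\Delta\hat c_\alpha$ has the sign of $\Delta c_\alpha$. Then $\kappa\lb=1$ means $|w_\alpha|=1/(\kappa\sqrt c)$, and $\kappa|\li|=1$ becomes
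\begin{align}
\sum_\alpha|\Delta c_\alpha|=\frac{q\sqrt c}{\kappa},\qquad\text{i.e.,}\qquad
\sum_\alpha P_\alpha\Big|x_\alpha-\frac12\Big|=\frac{q}{4\kappa\sqrt c}.
\end{align}
The cases $(q,\kappa)=(2,1)$ and $(4,\sqrt2)$ are the two explicit boundaries of Ref.~\cite{Kawamoto}.

Its example of algorithmic infeasibility has $q=2$, $c_1=3$, and $(x_1,x_2)=(0.85,0.45)$. Here the informative instability is present exactly when $4.2+0.2c_2>2\sqrt{3+c_2}$. This holds at $c_2=0$ and fails for $|c_2-29|\le10\sqrt7$, so adding edges of the second label can remove the instability.

\section{Summary and Discussion}\label{Sec:Summary}
We proved that $\kappa\max(\lb,|\li|)$ decides the linear stability of the factorized state, for any number of modules and labels and any admissible $W$. The upper bound on the band and the isolated eigenvalues follow from the identity (\ref{id3}), two second-moment lemmas, and the Schwarz lemma. The only walks that had to be classified are those with a single cycle.

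The proof also justifies two steps that Ref.~\cite{Kawamoto} takes informally. Estimates computed from the graph may be inserted into the spectral formulas, because Proposition~\ref{Prop} is uniform in the weights. The uninformative outlier $\lambda_+$ of $B$ may be discarded, because the exponential factor in BP cancels it.

Reference~\cite{SM} also provides convergence rates, growing degrees, and explicit overlaps. The threshold does not require these, and we have not pursued them. The global behavior of the nonlinear EM iteration, including the persistence of its transient regime, is not settled by our results.

\appendix
\section{Sharpness of the boundary of the spectral band}
We prove Theorem~\ref{Thm:spectrum}(c). As in Ref.~\cite{McKenzie}, we show that a log-determinant is smaller than a narrower band would allow. The quadratic form and the recursion below are weighted versions of those used there. The inequality (\ref{EY}) replaces the electrical-network argument.

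Fix $w_*<s<\lb$ and $1/\lb<t_1<t_2<1/s$. We claim that there is $\beta>0$ such that, whp,
\begin{align}
\log|\det(I-t\cB_h(w^N))|\le-\beta N\qquad\text{for all }t\in[t_1,t_2]. \label{deficit}
\end{align}
In Steps 1 and 2 we fix $\eta>0$ and $0\le t\le t_2$, and an $\alpha$-edge $e$ has the real weight $u_e=tw_\alpha$. Thus $|u_e|\le t_2w_*<1$.

Let $\mathcal T$ be the Galton--Watson tree in which each vertex has independent Poisson$(c_\alpha)$ numbers of children of each label $\alpha$. We use the standard local convergence of sparse inhomogeneous random graphs \cite{Hofstad}, in the following form. There are $c_\alpha N/2+o_P(N)$ edges of label $\alpha$. For each fixed radius, the empirical law of their labeled neighborhoods converges in probability to that of an edge joining the roots of two independent copies of $\mathcal T$. The modules do not appear in the limit because each row of $c^\alpha$ has mean $c_\alpha$.

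\textit{Step 1: trees.} On a finite tree with root $o$, Eq.~(\ref{Hessian}) gives
\[
y^\top Hy=y_o^2+\sum_{e=(\text{parent }i,\ \text{child }k)}\frac{(y_k-u_ey_i)^2}{1-u_e^2}\ge0 .
\]
Put $Y=1-[(H+\eta)^{-1}]_{oo}$, $Z=\det(H+\eta)\prod_e(1-u_e^2)$, and $\phi(x)=x/(1-x)$. Join the roots of two trees by an edge $e$, and keep the first root. The Schur complement of $H+\eta$ on the two roots is $\operatorname{diag}(\frac1{1-Y_1},\frac1{1-Y_2})$ plus the block of $e$ in Eq.~(\ref{Hessian}). Its determinant and inverse give
\begin{align}
Z=Z_1Z_2(1-u_e^2Y_1Y_2),\qquad \phi(Y)=\phi(Y_1)+\phi(u_e^2Y_2). \label{join}
\end{align}
A single vertex has $\phi(Y)=\eta$. Attaching the children $k$ of the root one at a time, we obtain
\[
\phi(Y)=\eta+\sum_k\phi_k,\qquad \phi_k=\phi(u_{ok}^2Y_k).
\]
Thus $0<Y<1$, and $Y$ increases as the tree grows. Define $Y$ on $\mathcal T$ as the increasing limit over finite subtrees. It satisfies the same recursion, so
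\[
Y\ge\sum_k\frac{\phi_k}{1+\eta+\sum_l\phi_l}
\ge\sum_k\frac{\phi_k}{1+\phi_k}\cdot\frac1{1+\eta+\sum_{l\ne k}\phi_l}.
\]
Here $\phi_k/(1+\phi_k)=u_{ok}^2Y_k$. The children, marked by their labels and subtrees, form a Poisson process. By the Mecke formula, the children other than $k$ may be replaced in expectation by an independent copy of that process. This gives $\E Y\ge t^2\lb^2\,\E Y\,\E(1-Y)$. Since $\E Y>0$, for $t>0$ we have
\begin{align}
\E Y\ge1-(t\lb)^{-2},\qquad\text{whatever the value of }\eta>0. \label{EY}
\end{align}

\textit{Step 2: proof of Eq.~(\ref{deficit}).} Choose $f\in C^1(\mathbb R)$ with bounded derivative such that $f(x)\ge\log|x|$ everywhere and $f(x)=\log(x+\eta)$ for $x\ge0$. For a weighted graph put
\[
\Psi=\tr f(H)+\sum_e\log(1-u_e^2).
\]
On a tree, $\Psi=\log Z$. Let $\Psi_d(t)$ be the value of $\Psi$ on our graph after deleting all edges at vertices of degree greater than $d$.

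Since $\mathrm d\tr f(H)=\tr[f'(H)\,\mathrm dH]$, the function $\tr f$ is Lipschitz in the trace norm. Removing the term $h\lambda_+\Pi$ or deleting one edge therefore costs $O(1)$, and replacing $w^N$ by $w$ costs $o_P(N)$. By Eq.~(\ref{IB}) and local convergence, uniformly in $t\le t_2$,
\[
\log|\det(I-t\cB_h(w^N))|\le\Psi_d(t)+\varepsilon_dN+o_P(N),
\]
where $\varepsilon_d\to0$ as $d\to\infty$ with $\eta$ fixed.

We have $\Psi_d(0)=N\log(1+\eta)$. The derivative $\Psi_d'(t)$ is a sum of bounded terms, one for each edge, and the term of $e$ involves $f'(H)$ only at the ends of $e$. With degrees at most $d$, the norm of $H$ is bounded, so we may approximate $f'$ uniformly by polynomials on its spectrum. The term of $e$ can thus be computed in the radius-$\ell$ neighborhood of $e$, with an error that tends to zero as $\ell\to\infty$, uniformly in $N$, $e$, and $t$.

For all but $o_P(N)$ edges this neighborhood is a tree. By Eq.~(\ref{join}), the term of an $\alpha$-edge computed in that tree is at most $-2tw_\alpha^2Y_1Y_2\le0$. We integrate in $t$ and let $N\to\infty$, then $\ell\to\infty$, and then $d\to\infty$. In the last two limits, $Y_1$ and $Y_2$ increase to independent copies of $Y$. Monotone convergence and Eq.~(\ref{EY}) give, uniformly on $[t_1,t_2]$,
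\[
\frac1N\log|\det(I-t\cB_h(w^N))|\le\log(1+\eta)-\int_{1/\lb}^{t_1}\tau\lb^2\big[1-(\tau\lb)^{-2}\big]^2\,d\tau+o_P(1).
\]
The integral is positive and does not depend on $\eta$. Taking $\eta$ small proves Eq.~(\ref{deficit}).

\textit{Step 3: counting eigenvalues.} Evaluate all matrices at $w^N$. For fixed $j\ge1$ we have $\tr\cB_h^j=o_P(N)$. Indeed, $\tr\cB_0^j=\tr B^j$ is a sum over closed nonbacktracking walks, of which there are at most $N^{o(1)}$ on $\cG$. The difference $\cB_1^j-\cB_0^j$ has rank at most $j$ and norm $O_P(\log^jN)$. Define
\[
g_k(\lambda)=\frac1{t_2-t_1}\int_{t_1}^{t_2}\Big[\log|1-t\lambda|+\operatorname{Re}\sum_{j=1}^k\frac{(t\lambda)^j}{j}\Big]dt .
\]
This function is locally bounded on $\mathbb C$, because the logarithmic singularity is integrable. By Eq.~(\ref{deficit}), its sum over the eigenvalues of $\cB_h$ is at most $-\beta N+o_P(N)$.

Whp there are at most $(c+2)N$ eigenvalues. Since $t_2s<1$, we can fix $k$ so that $|g_k|\le\beta/(2c+4)$ on $|\lambda|\le s$. The eigenvalues with $|\lambda|>s$ must then contribute at most $-\beta N/3$ whp. By part (a), they lie whp in a fixed disk, on which $g_k\ge-K$. Hence there are at least $\beta N/(3K)$ of them. Again by (a), whp at most $q$ of them have modulus above $\lb+\varepsilon$. Choosing $s>\lb-\varepsilon$ proves (c). \qed

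\begin{thebibliography}{99}
\bibitem{Decelle} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a, Phys. Rev. E \textbf{84}, 066106 (2011).
\bibitem{Heimlicher} S. Heimlicher, M. Lelarge, and L. Massouli\'e, \textit{Community detection in the labelled stochastic block model}, arXiv:1209.2910.
\bibitem{Kawamoto} T. Kawamoto, \textit{Algorithmic detectability threshold of the stochastic block model}, arXiv:1710.08841.
\bibitem{SM} L. Stephan and L. Massouli\'e, \textit{Non-backtracking spectra of weighted inhomogeneous random graphs}, arXiv:2004.07408.
\bibitem{BLM} C. Bordenave, M. Lelarge, and L. Massouli\'e, Ann. Probab. \textbf{46}, 1--71 (2018).
\bibitem{Krzakala} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, and P. Zhang, Proc. Natl. Acad. Sci. U.S.A. \textbf{110}, 20935 (2013).
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, \textit{A new approach to strong convergence}, arXiv:2405.16026.
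\bibitem{Bowen} L. Bowen, \textit{Strong convergence of the degree regular block model by the polynomial method}, arXiv:2612.17118.
\bibitem{BCG} C. Bordenave, D. Chafa\"{\i}, and D. Garc\'{\i}a-Zelada, \textit{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Relat. Fields \textbf{182}, 1163 (2022).
\bibitem{Coste} S. Coste, \textit{Sparse matrices: convergence of the characteristic polynomial seen from infinity}, arXiv:2106.00593.
\bibitem{McKenzie} T. McKenzie, \textit{An Alon--Boppana bound for the non-backtracking operator}, arXiv:2609.17529.
\bibitem{Massoulie} L. Massouli\'e, \textit{Community detection thresholds and the weak Ramanujan property}, in Proc. STOC (2014), pp. 694--703.
\bibitem{MNS} E. Mossel, J. Neeman, and A. Sly, \textit{A proof of the block model threshold conjecture}, Combinatorica \textbf{38}, 665 (2018).
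\bibitem{HS} S. B. Hopkins and D. Steurer, \textit{Efficient Bayesian estimation from few samples: community detection and related problems}, in Proc. FOCS (2017).
\bibitem{EG} A. El Alaoui and J. Gaitonde, \textit{Bounds on the covariance matrix of the Sherrington--Kirkpatrick model}, Electron. Commun. Probab. \textbf{29} (2024).
\bibitem{BSXY} C. Brennecke, A. Schertzer, C. Xu, and H.-T. Yau, \textit{The two point function of the SK model without external field at high temperature}, Probab. Math. Phys. \textbf{5} (2024).
\bibitem{WF} Y. Watanabe and K. Fukumizu, \textit{Graph zeta function in the Bethe free energy and loopy belief propagation}, in Adv. Neural Inf. Process. Syst. \textbf{22} (2009).
\bibitem{Tao} T. Tao, \textit{Outliers in the spectrum of iid matrices with bounded rank perturbations}, Probab. Theory Relat. Fields \textbf{155}, 231 (2013).
\bibitem{Hofstad} R. van der Hofstad, \textit{Random Graphs and Complex Networks}, Vol.~2 (Cambridge University Press, 2024), Chap.~3.
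\end{thebibliography}

\end{document}
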